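\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Discrete fractional signature: a complete invariant of time series for every non-integer order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask what information is lost by the discrete fractional signature of Corcuera and Jiménez. We prove that, for every non-integer order $\alpha>0$, it determines every time series of a given length up to translation. This holds without time augmentation and already in dimension one, where the classical signature records only the total increment. The statement is false for $\alpha=2$. We also prove that, outside a discrete set of orders, exactly $N+1$ levels are needed to determine almost every real series with $N\geq2$ steps. The main tool is a family of derivations obtained from the Stokes phenomenon of incomplete Mittag-Leffler functions.\\

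\noindent\textbf{MS-Classification 2020:} 60L10, 26A33, 33E12, 34M40
\end{abstract}

\section{Introduction}

The iterated integrals of a path were studied by \citet{chen}. Their collection, the signature, later became a basic tool in rough path theory (\citet{lyons}) and in the analysis of sequential data. What it forgets is known exactly: by \citet{hl}, it determines a path of bounded variation up to translation and tree-like equivalence. For a real-valued path, only the total increment survives.

\citet{cj} proposed two deformations of the signature, both depending on an order $\alpha>0$. The first one, the fractional signature, iterates Riemann-Liouville integrals, and they suggested that it might determine the path up to translation. It is a Volterra signature in the sense of \citet{ht}. The closest uniqueness theorems are those of \citet{hhpt} and \citet{aft} for Volterra signatures, which require adding a coordinate, such as time, to the path.

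The second one, the discrete fractional signature, is defined by a recursion that imitates Chen's identity. It was introduced as a computable substitute for the first, and it is the one used in their experiments. The theorems above do not cover it, and nobody seems to have asked what it forgets.

We show that for non-integer $\alpha$ it forgets only the starting point (Theorem \ref{main}), and we find how many levels are generically needed (Theorem \ref{levels}). In particular, the substitute has a property that the fractional signature lacks. By Proposition 1 of \citet{cj}, the real paths with increments $(1,1)$ and $(0,2^\alpha)$ have the same fractional signature, with $k$-th level $2^{k\alpha}/\Gamma(1+k\alpha)$. The iterated-sums signature of \citet{det} is also sensitive to the order of the increments of a real series, but it has $2^{k-1}$ coordinates of weight $k$ and ignores pauses. Here there is one number per level.

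Let us fix the setting. A \emph{path with $N$ steps} is a continuous map $X:[0,N]\to\R^d$ that is affine on each interval $[j-1,j]$. Its increments are $x_j=X_j-X_{j-1}$. For $k\geq1$ and $\delta\geq0$, put
\begin{equation}\label{gamma}
\gamma_k(\delta)=\frac{1}{\Gamma(\alpha)\Gamma(1+(k-1)\alpha)}\int_0^1(1+\delta-t)^{\alpha-1}t^{(k-1)\alpha}\,dt .
\end{equation}

\begin{defi}[Discrete fractional signature]
For integers $0\leq r<s\leq N$ and a real number $\tau\geq s$, define tensor series by
\[
{}_\tau DS_{s-1,s}=1+\sum_{k\geq1}\gamma_k(\tau-s)\,x_s^{\otimes k}
\]
and, when $s>r+1$, by
\begin{equation}\label{rec}
{}_\tau DS_{r,s}={}_\tau DS_{r,h}+{}_uDS_{r,h}\otimes({}_\tau DS_{h,s}-1),\qquad h=\Big\lceil\frac{r+s}2\Big\rceil,\quad u=\frac{h+s}2 .
\end{equation}
The discrete fractional signature of $X$ is $DS^\alpha(X)={}_NDS_{0,N}$.
\end{defi}

This is Definition 5 of \citet{cj} in tensor notation, after rescaling the variable in their incomplete beta function. For $\alpha=1$ it is the classical signature.

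\section{Generating function}

The coordinates of $DS^\alpha(X)$ with multi-index $(i,\dots,i)$ form the discrete fractional signature of the component $X^i$. It is therefore enough to prove uniqueness for $d=1$, which we assume unless otherwise stated. The $k$-th level is then a homogeneous polynomial $S_k(x)$ of degree $k$ in $x=(x_1,\dots,x_N)\in\R^N$. We write
\[
F_x(\lambda)=1+\sum_{k\geq1}S_k(x)\lambda^k,\qquad p_\delta(z)=\sum_{k\geq1}\gamma_k(\delta)z^k .
\]
The functions $p_\delta$ are entire, and $1+p_0$ is the Mittag-Leffler function $E_\alpha$.

Two steps $i<j\leq N$ are separated exactly once by the recursion, in an interval $[r,s]$ with $r<i\leq h<j\leq s$. With the corresponding $u$, we set $\delta_{ij}=u-i$. We also set $\delta_{i,N+1}=N-i$. Note that
\begin{equation}\label{deltas}
0<\delta_{ij}<N-i\quad(i<j\leq N),\qquad \delta_{N-1,N}=\tfrac12 .
\end{equation}

\begin{prop}[Expansion over chains]
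We have
\begin{equation}\label{chain}
F_x(\lambda)=1+\sum_{n\geq1}\ \sum_{1\leq j_1<\dots<j_n<j_{n+1}=N+1}\ \prod_{l=1}^np_{\delta_{j_lj_{l+1}}}(x_{j_l}\lambda).
\end{equation}
Equivalently, $F_x=G_{N+1}$, where
\begin{equation}\label{G}
G_j=1+\sum_{i<j}G_i\,p_{\delta_{ij}}(x_i\lambda),\qquad 1\leq j\leq N+1 .
\end{equation}
\end{prop}

\begin{proof}
Let $[r,s]$ be an interval of the recursion. We claim that the generating function of ${}_\tau DS_{r,s}$ is given by the same sum, taken over the chains $j_1<\dots<j_n$ in $(r,s]$, with last factor $p_{\tau-j_n}(x_{j_n}\lambda)$. For $s=r+1$ this is the definition. Otherwise, by induction, the first term of (\ref{rec}) gives the constant $1$ and the chains contained in $(r,h]$, and the second gives the chains that meet $(h,s]$. This proves (\ref{chain}), and iterating (\ref{G}) produces the same sum.
\end{proof}

To study $p_\delta$ at infinity we work on the Riemann surface $\LL$ of the logarithm, whose points have a modulus and a real argument. A point of $\LL$ that appears in an exponential stands for its projection to $\C$. Let
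\[
g(\zeta)=\frac{e^\zeta\,\Gamma(\alpha,\zeta)}{\Gamma(\alpha)}=e^\zeta-\sum_{n\geq0}\frac{\zeta^{\alpha+n}}{\Gamma(\alpha+n+1)}\quad(\zeta\in\LL),\qquad g(0)=1,
\]
where $\Gamma(\alpha,\zeta)$ is the upper incomplete gamma function. The series shows that
\begin{equation}\label{mono}
g(\zeta e^{2\pi i})=q\,g(\zeta)+(1-q)e^\zeta,\qquad q=e^{2\pi i\alpha}.
\end{equation}
We also need the classical estimate (\citet{nist}, Section 8.11) that, for every $\eta>0$,
\begin{equation}\label{gbound}
g(\zeta)=O(|\zeta|^{\alpha-1})\quad\text{as }|\zeta|\to\infty\text{ with }|\arg\zeta|\leq\tfrac{3\pi}2-\eta .
\end{equation}

\begin{prop}[Contour integral]
Let $|\psi|<\pi/2$ and $r>|z|^{1/\alpha}$. Let $C(r,\psi)\subset\LL$ be the contour that comes from infinity along $\arg\zeta=\psi-\pi$, follows the circle $|\zeta|=r$ and leaves along $\arg\zeta=\psi+\pi$. Then
\begin{equation}\label{contour}
p_\delta(z)=\frac1{2\pi i}\int_{C(r,\psi)}\frac{z}{\zeta^\alpha-z}\,e^\zeta g(\delta\zeta)\,\frac{d\zeta}\zeta .
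\end{equation}
\end{prop}

\begin{proof}
By (\ref{gamma}), $\gamma_k(\delta)$ is the value at $1$ of the convolution of $(\delta+t)^{\alpha-1}/\Gamma(\alpha)$ and $t^{(k-1)\alpha}/\Gamma(1+(k-1)\alpha)$. Their Laplace transforms are $\zeta^{-\alpha}g(\delta\zeta)$ and $\zeta^{-(k-1)\alpha-1}$. The product is $O(|\zeta|^{-1-\min(\alpha,1)})$ in the sectors of (\ref{gbound}). We may thus apply Laplace inversion and bend the vertical line into $C(r,\psi)$, obtaining
\[
\gamma_k(\delta)=\frac1{2\pi i}\int_{C(r,\psi)}\zeta^{-k\alpha-1}e^\zeta g(\delta\zeta)\,d\zeta .
\]
Now multiply by $z^k$ and sum the geometric series.
\end{proof}

\section{Stokes derivations}

In (\ref{chain}), the chains of length one contribute $\sum_jp_{N-j}(x_j\lambda)$, where each increment is labelled by its position. Every longer chain is a product of at least two functions that vanish at the origin, so it disappears if we apply a derivation and then evaluate at the origin. The derivation $d/d\lambda$ only gives the first level, and in this section we construct many others. They are versions of the alien derivations of \citet{ecalle}, obtained from the gradings behind Ramis's exponential torus (\citet{mr}). We borrow these ideas, but use no result of those theories.

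Throughout the section, $\alpha$ is not an integer. We substitute $\lambda=w^\alpha$ with $w\in\LL$, and we let $\Lambda$ be the countable group $2\pi\Z+\frac\pi\alpha\Z$.

\begin{defi}[Moderate functions]
Let $\B$ be the complex algebra of holomorphic functions on $\LL$ generated by
\[
e_c=e^{cw}\ \ (c\in\C),\qquad g_\omega=g(\omega w)\ \ (\omega\in\LL,\ \arg\omega\in\Lambda),\qquad P_{\delta,y}=p_\delta(yw^\alpha)\ \ (\delta\geq0,\ y\in\R),
\]
and put $g_0=1$. For $\theta\in\R$, let $\M_\theta$ be the subalgebra of those $f\in\B$ for which there are $K,\eta>0$ such that
\[
|f(w)|\leq K(1+|w|)^K\qquad\text{whenever }|\arg w-\theta|\leq\tfrac\pi2+\eta .
\]
\end{defi}

Every $f\in\B$ has a limit $f(0)$ as $|w|\to0$ with bounded argument. We have $e_c(0)=g_\omega(0)=1$ and $P_{\delta,y}(0)=0$. Positive numbers are regarded as points of $\LL$ with argument $0$, and for real $y\neq0$ we write
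\[
\Omega(y)=\{|y|^{1/\alpha}e^{i\pi l/\alpha}:\ l\in\Z,\ (-1)^l=\sgn y\}\subset\LL .
\]

\begin{prop}[Gradings]\label{grading}
If $\theta\notin\pi+\Lambda$, then $\B=\bigoplus_{c\in\C}e_c\M_\theta$. Moreover, $g_\omega\in\M_\theta$ when $|\theta+\arg\omega|<\pi$, and for $y\neq0$
\begin{equation}\label{split}
P_{\delta,y}-\frac1\alpha\sum_{\omega\in\Omega(y),\ |\theta+\arg\omega|<\pi}e_\omega\,g_{\delta\omega}\ \in\ \M_\theta .
\end{equation}
\end{prop}

\begin{proof}
The claim about $g_\omega$ follows from (\ref{gbound}). For an arbitrary generator $g_\omega$, there is an $\omega'$ with the same projection and $|\theta+\arg\omega'|<\pi$. By (\ref{mono}), $g_\omega$ is a linear combination of $g_{\omega'}$ and $e_\omega$.

To prove (\ref{split}), choose $0<\eta<\pi/4$ such that all the numbers $\theta+\arg\omega$, $\omega\in\Omega(y)$, are at distance at least $3\eta$ from $\pm\pi$. Given $w$ with $|\arg w-\theta|\leq\pi/2+\eta$, choose $\psi$ with
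\[
|\psi|\leq\tfrac\pi2-\eta,\qquad|\arg w-\theta-\psi|\leq2\eta .
\]
Put $z=yw^\alpha$ and suppose that $|z|\geq2$. The poles of the integrand in (\ref{contour}) are the points $\omega w$, $\omega\in\Omega(y)$, and the residues are $\alpha^{-1}e_\omega g_{\delta\omega}$. Their arguments are at distance at least $\eta$ from $\psi\pm\pi$, and they lie between these two values exactly when $|\theta+\arg\omega|<\pi$. Hence the function in (\ref{split}) equals the integral (\ref{contour}) taken over $C(1,\psi)$. On this contour $|z/(\zeta^\alpha-z)|$ is bounded uniformly in $w$, and on its two rays $|e^\zeta|\leq e^{-|\zeta|\sin\eta}$. By (\ref{gbound}) the integral is uniformly bounded, which proves (\ref{split}).

The subalgebra $\sum_ce_c\M_\theta$ thus contains all the generators of $\B$, and it remains to show that the sum is direct. Suppose that a non-empty finite sum $\sum_ce_cR_c$ vanishes, where $0\neq R_c\in\M_\theta$. Take a sector of opening $\pi+2\eta$ that works for all the $R_c$, and an interior ray on which the numbers $\operatorname{Re}(cw)$ are distinct. For the $c$ that gives the largest of them, $R_c$ decays exponentially on this ray.

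The variable $v=(we^{-i\theta})^\rho$, with $\rho=\pi/(\pi+2\eta)<1$, maps the sector onto the right half-plane. For $K'$ large, $\Phi=R_c/(1+v)^{K'}$ is bounded there, and it decays faster than any exponential of $|v|$ on an interior ray. For each $M>0$, the function $e^{Mv}\Phi$ has exponential type and is bounded on that ray and on the imaginary axis. By the Phragmén-Lindelöf principle it is bounded on the two subsectors, which have opening less than $\pi$. It is therefore bounded on the half-plane by its supremum on the imaginary axis, so $|\Phi(v)|\leq e^{-M\operatorname{Re}v}\sup|\Phi|$. Letting $M\to\infty$ gives $R_c=0$, a contradiction.
\end{proof}

Each of these gradings defines a derivation $T_\theta$ of $\B$, namely multiplication by $c$ on $e_c\M_\theta$. We compare two of them. Fix $\eta_0\in(0,\pi)\setminus\Lambda$ so small that no point of $\frac\pi\alpha\Z\setminus\{0,-2\pi\}$ is within $\eta_0$ of $0$ or $-2\pi$, and put
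\[
\theta=\pi-\eta_0,\qquad\theta'=\pi+\eta_0,\qquad\Delta=T_\theta-T_{\theta'} .
\]
The sum in (\ref{split}) then runs over
\begin{equation}\label{windows}
-2\pi<\arg\omega\leq0\ \text{ for }\theta,\qquad-2\pi\leq\arg\omega<0\ \text{ for }\theta' .
\end{equation}
From now on, degrees refer to the grading given by $\theta$. For $f$ homogeneous of degree $c'$, let $\Delta_cf$ be the component of $\Delta f$ of degree $c'+c$, and extend $\Delta_c$ linearly. Comparing degrees in the Leibniz rule for $\Delta$ shows that each $\Delta_c$ is a derivation. For a given $f$, only finitely many $\Delta_cf$ are non-zero.

\begin{defi}[Stokes derivations]
For an arbitrary function $\phi:[0,\infty)\to\R$ with $\phi(0)=0$, we define the derivation
\[
D_\phi=\alpha\sum_{c>0}\frac{\phi(c)}c\,\Delta_c .
\]
We say that $y\in\R$ is active if $y>0$, or if $y<0$ and $2\alpha$ is an odd integer.
\end{defi}

\begin{prop}\label{formulas}
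Let $\delta\geq0$ and $y\in\R$, and put $a=|y|^{1/\alpha}$ and $b=a\delta$. Then $D_\phi e_c=0$ for all $c$, and $D_\phi P_{\delta,y}=0$ if $y$ is not active. If $y$ is active, then
\begin{equation}\label{first}
D_\phi P_{\delta,y}=\phi(a)\,e_ag_b+e_{a+b}\cdot
\begin{cases}
(q-1)\big(\phi(b)-\frac b{a+b}\phi(a+b)\big),&y>0,\\[2pt]
-\frac{2a}{a+b}\,\phi(a+b),&y<0,
\end{cases}
\end{equation}
and
\begin{equation}\label{second}
D_\psi D_\phi P_{\delta,y}=\alpha(q-1)\,\phi(a)\psi(b)\,e_{a+b}.
\end{equation}
\end{prop}

\begin{proof}
A function that is homogeneous of the same degree in both gradings is annihilated by $\Delta$, by every $\Delta_c$, and hence by $D_\phi$. This applies to $e_c$ and to each term of
\[
Q=\frac1\alpha\sum_{\omega\in\Omega(y),\ -2\pi<\arg\omega<0}e_\omega g_{\delta\omega},
\]
where we assume $y\neq0$, since $P_{\delta,0}=0$.

Let $b'=be^{-2\pi i}$. Then $g_b\in\M_\theta$ and $g_{b'}\in\M_{\theta'}$, while $g_b=qg_{b'}+(1-q)e_b$ by (\ref{mono}). Therefore
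\begin{equation}\label{Dg}
T_{\theta'}g_b=(1-q)b\,e_b,\qquad D_\phi g_b=\alpha(q-1)\phi(b)\,e_b .
\end{equation}
These identities also hold for $b=0$.

Let $R\in\M_\theta$ be the function in (\ref{split}), so that $\Delta R=-T_{\theta'}R$. The set $\Omega(y)$ has a point of argument $0$ exactly when $y>0$. A point of argument $-2\pi$ requires $l=-2\alpha$. As $\alpha$ is not an integer, it exists exactly when $2\alpha$ is an odd integer and $y<0$. By (\ref{windows}) there are three cases.

If $y$ is not active, then $P_{\delta,y}=R+Q$ and $R\in\M_{\theta'}$, so $D_\phi P_{\delta,y}=0$.

If $y>0$, then $P_{\delta,y}=R+\alpha^{-1}e_ag_b+Q$ and $R+\alpha^{-1}e_ag_b\in\M_{\theta'}$. Hence
\[
\alpha\Delta R=T_{\theta'}(e_ag_b)=a\,e_ag_b-(q-1)b\,e_{a+b}.
\]
The two terms have degrees $a$ and $a+b$, which gives $D_\phi R$. Adding $\alpha^{-1}e_aD_\phi g_b$ we obtain (\ref{first}).

If $y<0$ is active, then $q=-1$, $P_{\delta,y}=R+Q$ and $R-\alpha^{-1}e_ag_{b'}\in\M_{\theta'}$. Hence
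\[
\alpha\Delta R=-a\,e_ag_{b'}=a\,e_ag_b-2a\,e_{a+b},
\]
which again gives (\ref{first}). Finally, (\ref{second}) follows from (\ref{first}) and (\ref{Dg}).
\end{proof}

When $2\alpha$ is an odd integer, formula (\ref{second}) does not see the sign of $y$. In that case, subtracting the two lines of (\ref{first}) gives
\begin{equation}\label{odd}
D_\phi(P_{\delta,y}-P_{\delta,-y})=2\sgn(y)\big(\phi(a+b)-\phi(b)\big)e_{a+b}.
\end{equation}
We will combine this with the following replacement for evaluation at the origin.

\begin{prop}\label{even}
Suppose that $m=2\alpha$ is an odd integer. There is an algebra homomorphism $\varepsilon:\B\to\C[[t]]$ such that $\varepsilon(e_c)=e^{ct}$ and
\[
\varepsilon(P_{\delta,y})=\frac1{1+\delta}\sum_{n\geq1}\frac{\big(|y|^{1/\alpha}(1+\delta)t\big)^{mn}}{(mn)!}.
\]
\end{prop}

\begin{proof}
Let $(\sigma f)(w)=f(we^{2\pi i})$. Since $q=-1$, we have
\[
\sigma e_c=e_c,\qquad\sigma g_\omega=2e_\omega-g_\omega,\qquad\sigma P_{\delta,y}=P_{\delta,-y}.
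\]
So $\sigma$ is an involutive automorphism of $\B$ that preserves the value at the origin. The derivation $H=\frac12(T_\theta+\sigma T_\theta\sigma)$ commutes with $\sigma$. Define
\[
\varepsilon(f)=\sum_{n\geq0}(H^nf)(0)\,\frac{t^n}{n!}.
\]
This is a homomorphism by the Leibniz rule. It satisfies $\varepsilon\circ\sigma=\varepsilon$, and consequently
\[
\frac d{dt}\,\varepsilon(f)=\varepsilon(Hf)=\tfrac12\,\varepsilon(T_\theta f+T_\theta\sigma f).
\]
It follows that $\varepsilon(e_c)=e^{ct}$ and $\varepsilon(g_\omega)=\frac12\varepsilon(g_\omega+\sigma g_\omega)=e^{\omega t}$. For $y\neq0$, the points of $\Omega(y)\cup\Omega(-y)$ with argument in $(-2\pi,0]$ are $\omega_l=|y|^{1/\alpha}e^{-2\pi il/m}$, $0\leq l<m$. Thus (\ref{split}) gives
\[
\frac d{dt}\,\varepsilon(P_{\delta,y})=\frac1m\sum_{l=0}^{m-1}\omega_l\,e^{\omega_l(1+\delta)t}.
\]
We conclude by integrating, since the constant term is $P_{\delta,y}(0)=0$.
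\end{proof}

\section{Uniqueness}

We can now answer the question raised in the introduction.

\begin{teo}\label{main}
Let $\alpha>0$ be a non-integer, let $d,N\geq1$, and let $X,X'$ be paths with $N$ steps in $\R^d$. Then $DS^\alpha(X)=DS^\alpha(X')$ if and only if $X-X'$ is constant.
\end{teo}

\begin{proof}
The signature only depends on the increments, which gives one implication. For the other we may assume $d=1$. We may also assume $N\geq2$, because for $N=1$ the first level suffices. Let $x,x'\in\R^N$ satisfy $F_x=F_{x'}$, and regard this function as an element $F$ of $\B$ through (\ref{chain}). Write $a_j=|x_j|^{1/\alpha}$ and $a_j'=|x_j'|^{1/\alpha}$. Since every $P_{\delta,y}$ vanishes at the origin, each derivation $D$ of $\B$ satisfies
\begin{equation}\label{linear}
(DF)(0)=\sum_{j=1}^N(DP_{N-j,x_j})(0)=\sum_{j=1}^N(DP_{N-j,x'_j})(0).
\end{equation}

\emph{Step 1: all but the last two increments.} The commutator $D=D_\psi D_\phi-D_\phi D_\psi$ is a derivation. By (\ref{second}),
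\[
(DF)(0)=\alpha(q-1)\sum_{j:\ x_j\text{ active}}\Big(\phi(a_j)\,\psi\big(a_j(N-j)\big)-\psi(a_j)\,\phi\big(a_j(N-j)\big)\Big),
\]
and $q\neq1$. Fix $i\leq N-2$ and $a>0$. Let $\phi$ and $\psi$ be the indicator functions of the points $a$ and $a(N-i)$. A non-zero subtracted term would force $(N-i)(N-j)=1$, which is impossible. The other term is non-zero only if $j=i$ and $a_i=a$. So $(DF)(0)\neq0$ if and only if $x_i$ is active and $a_i=a$. The same holds for $x'$.

\emph{Step 2: the case $2\alpha\notin\Z$.} By Step 1, $x_i$ and $x_i'$ have the same positive part for $i\leq N-2$. As $F_{-x}(\lambda)=F_x(-\lambda)$, the argument also applies to $-x$ and $-x'$. Hence $x_i=x'_i$ for $i\leq N-2$, and these terms cancel in (\ref{linear}). Take $D=D_\phi$ with $\phi(c)=c^2$. By (\ref{first}), the two remaining terms for $x$ add up to
\[
(2-q)\,(x_{N-1}^+)^{2/\alpha}+(x_N^+)^{2/\alpha}.
\]
Since $q$ is not real, this number determines $x_{N-1}^+$ and $x_N^+$. Changing signs again, we obtain $x=x'$.

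In the remaining steps $2\alpha$ is an odd integer. Step 1 then says that $a_i=a_i'$ for $i\leq N-2$, and (\ref{first}) gives, with $a=|y|^{1/\alpha}$,
\begin{equation}\label{small}
D_\phi P_{0,y}=\sgn(y)\phi(a)\,e_a,\qquad(D_\phi P_{1,y})(0)=\sgn(y)\big(\phi(2a)-\phi(a)\big).
\end{equation}

\emph{Step 3: the moduli of the last two increments.} Let $j_1<\dots<j_n$ be the support of $x$ and let $j_{n+1}=N+1$. Let $A(x)$ be the multiset of the non-zero numbers among
\[
a_{j_l},\quad a_{j_l}\delta_{j_lj_{l+1}}\qquad(1\leq l\leq n).
\]
By (\ref{deltas}), its cardinality $\nu$ is $2n$ if $x_N=0$ and $2n-1$ otherwise.

Proposition \ref{formulas} shows that $D_\phi^3P_{\delta,y}=0$ and $D_\phi^2P_{0,y}=0$. Only chains contained in the support contribute to (\ref{chain}). By the Leibniz rule, $D_\phi^{\nu+1}F=0$, and $D_\phi^\nu$ annihilates all these chains except the whole support. For that chain, (\ref{second}) and (\ref{small}) give
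\[
(D_\phi^\nu F)(0)=C\prod_{c\in A(x)}\phi(c),
\]
where $C\neq0$ does not depend on $\phi$. As $\phi$ is arbitrary, $F$ determines $\nu$ and $A(x)$. Thus $A(x)=A(x')$.

The supports of $x$ and $x'$ agree up to $N-2$. The indices $N-1$ and $N$, when present, contribute $2$ and $1$ to $\nu$, so the supports agree entirely. The indices up to $N-2$ therefore contribute the same elements to $A(x)$ and $A(x')$. Since $\delta_{N-1,N}=1/2$, removing them leaves the equality of multisets
\[
\{a_{N-1},\ a_{N-1}/2,\ a_N\}=\{a'_{N-1},\ a'_{N-1}/2,\ a'_N\}.
\]
If $a_{N-1}=a'_{N-1}$, then also $a_N=a_N'$. Otherwise we may assume that $0<a=a_{N-1}<a'_{N-1}$. Then $a'_{N-1}$ must be $a_N$, and $a'_{N-1}/2$ must be $a$, so that
\[
(a_{N-1},a_N)=(a,2a),\qquad(a'_{N-1},a'_N)=(2a,a/2).
\]
Let $\phi$ be the indicator function of $a$, and subtract the two sums in (\ref{linear}) for $D=D_\phi$. By (\ref{odd}), each $j\leq N-2$ contributes an even integer. By (\ref{small}), the last two indices contribute $\pm1$ in total. This is a contradiction, so $a_j=a_j'$ for all $j$.

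\emph{Step 4: the signs.} Suppose that $J=\{i:x_i'=-x_i\neq0\}$ is not empty. Let $c$ be the maximum of $a_i(N-i+1)$ over $i\in J$, let $J^*\subset J$ be the set where it is attained, and let $\phi$ be the indicator function of $c$. By (\ref{deltas}) and (\ref{odd}), for $1\leq i<j\leq N+1$,
\[
D_\phi\big(P_{\delta_{ij},x_i}-P_{\delta_{ij},x_i'}\big)=
\begin{cases}2\sgn(x_i)\,e_c,&i\in J^*\text{ and }j=N+1,\\0,&\text{otherwise.}\end{cases}
\]
Apply $D_\phi$ to the expansions (\ref{chain}) of $F_x$ and $F_{x'}$, and then apply the homomorphism $\varepsilon$ of Proposition \ref{even}. The undifferentiated factors have the same images for $x$ and $x'$, because $\varepsilon(P_{\delta,y})$ only depends on $\delta$ and $|y|$. The chains whose last step is $i$ add up to $G_iP_{N-i,x_i}$. Subtracting and dividing by $2e^{ct}$, we get
\begin{equation}\label{signs}
\sum_{i\in J^*}\sgn(x_i)\,\varepsilon(G_i)=0 .
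\end{equation}
The series $\varepsilon(P_{\delta,y})$ are entire, are non-negative for $t\geq0$, and tend to infinity with $t$ when $y\neq0$. By (\ref{G}), for $t\geq0$ we have $\varepsilon(G_i)\geq1$ and
\[
\varepsilon(G_j)\geq\varepsilon(G_i)\,\varepsilon(P_{\delta_{ij},x_i})\qquad(i<j).
\]
So $\varepsilon(G_i)/\varepsilon(G_j)\to0$ as $t\to+\infty$ whenever $i<j$ belong to $J^*$. The term of largest index then dominates (\ref{signs}), which is impossible. Hence $J$ is empty and $x=x'$.
\end{proof}

When $2\alpha\notin\Z$, the proof uses nothing about the recursion beyond (\ref{linear}). For these orders the theorem therefore holds for any other choice of the splitting points $r<h<s$ and of the horizons $u\geq h$ in (\ref{rec}).

The theorem clearly fails for $\alpha=1$. The next result shows that this is not the only exception, and limits what can be lost at the other integers.

\begin{prop}[Integer orders]\label{integer}
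For $\alpha=2$, the real paths with increments
\[
(0,0,1,0,0,1,0,0)\qquad\text{and}\qquad(0,0,0,1,1,0,0,0)
\]
have the same discrete fractional signature. For every integer $\alpha=m\geq2$, the equality $F_x=F_{x'}$ implies that $x'$ is a rearrangement of $x$. It implies $x'=x$ if $x$ lies outside a certain finite union of hyperplanes of $\R^N$.
\end{prop}

\begin{proof}
For $N=8$ the first splitting has $h=4$ and $u=6$. By (\ref{chain}), the two generating functions are
\[
1+p_5+p_2+p_3p_2\qquad\text{and}\qquad1+p_4+p_3+p_2p_3 .
\]
They coincide for $\alpha=2$, because (\ref{gamma}) is then affine in $\delta$.

For $\alpha=m$, the function $g$ is a polynomial and the two rays in (\ref{contour}) cancel. For $y\neq0$, the residue theorem gives
\[
1+p_\delta(yw^m)=\frac1m\sum_{\omega\in\C,\ \omega^m=y}e^{\omega w}g(\delta\omega w).
\]
On exponential polynomials, the map $\sum_cR_c(w)e^{cw}\mapsto\sum_cR_c(0)e^{cw}$ is a well-defined ring homomorphism. It sends $1+p_\delta(yw^m)$ to $E_m(yw^m)$ for every $\delta$. By (\ref{G}) and induction, it sends $F_x(w^m)$ to $\prod_jE_m(x_jw^m)$. So $F_x$ determines $\prod_jE_m(x_j\lambda)$.

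The function $E_m$ has zeros, and all of them are real and negative (\citet{polya}). The negative zero of the product closest to the origin, if there is one, thus gives the largest positive increment. Dividing by the corresponding factor and repeating, we recover all positive increments with their multiplicities. The positive zeros give the negative increments in the same way.

Finally, $S_1(x)=\sum_j\gamma_1(N-j)x_j$, and $\gamma_1$ is strictly increasing. So a non-trivial permutation of the coordinates preserves $S_1(x)$ only on a hyperplane.
\end{proof}

\section{Number of levels}

In applications the signature is truncated, and Theorem \ref{main} survives truncation.

\begin{prop}\label{finite}
For every non-integer $\alpha>0$ and every $N$ there is a $K$, independent of $d$, such that the first $K$ levels determine every path with $N$ steps up to translation. For each closed ball of $\R^N$ there are $C,\rho>0$ such that, for $x,x'$ in that ball,
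\[
|x-x'|\leq C\max_{k\leq K}|S_k(x)-S_k(x')|^\rho .
\]
\end{prop}

\begin{proof}
By Hilbert's basis theorem, the ideal generated by the polynomials $S_k(x)-S_k(x')$ is generated by the first $K$ of them for some $K$. By Theorem \ref{main}, their common real zeros form the diagonal. The estimate is then the {\L}ojasiewicz inequality for continuous semialgebraic functions on a compact semialgebraic set (\citet{bcr}, Corollary 2.6.7).
\end{proof}

This argument gives no value for $K$. For almost every real series, however, we can find the exact number of levels. For the classical signature, the corresponding identifiability problem was studied by \citet{afs}. Our proof lets $\alpha$ tend to $0$, where the levels reduce to weighted power sums. Recovery from such sums is considered by \citet{msw}. We need only the case of consecutive exponents, for which we include a standard tangency argument.

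\begin{teo}\label{levels}
Let $d=1$ and $N\geq2$. There is a set $Z_N\subset(0,\infty)$, with finitely many points in each bounded interval, such that the following holds for every positive $\alpha\notin Z_N$.
\begin{enumerate}
\item[(a)] At most $N!$ points of $\R^N$ have given values of $S_1,\dots,S_N$.
\item[(b)] For almost every $x\in\R^N$, another point of $\R^N$ has the same $S_1,\dots,S_N$.
\item[(c)] For almost every $x\in\R^N$, no other point of $\R^N$ has the same $S_1,\dots,S_{N+1}$.
\end{enumerate}
\end{teo}

\begin{proof}
By (\ref{gamma}), each $\gamma_k(\delta)$ extends analytically in $\alpha$ to a neighbourhood of $[0,\infty)$, with
\[
\gamma_k(0)=\frac1{\Gamma(1+k\alpha)},\qquad\gamma_k(\delta)=\alpha\log\Big(1+\frac1\delta\Big)+O(\alpha^2)\quad(\delta>0).
\]
Hence (\ref{chain}) gives $S_k=x_N^k$ at $\alpha=0$, and the homogeneous polynomials
\[
U_1=S_1,\qquad U_k=\frac{S_k-S_1^k}\alpha\quad(k\geq2)
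\]
have coefficients analytic on $[0,\infty)$. For $\alpha>0$, the values of $S_1,\dots,S_k$ and those of $U_1,\dots,U_k$ determine each other. When $x_N=0$, every factor in (\ref{chain}) has coefficients of size $O(\alpha)$. So at $\alpha=0$ we have $U_1=x_N$, and for $k\geq2$ the restriction of $U_k$ to $x_N=0$ is
\[
V_k=\sum_{j=1}^{N-1}\ell_jx_j^k,\qquad\ell_j=\log\frac{N-j+1}{N-j}.
\]
The weights $\ell_j$ are positive and distinct.

\emph{Step 1: the first $N$ levels.} The forms $V_2,\dots,V_N$ have no common zero in $\C^{N-1}\setminus\{0\}$. Indeed, grouping equal non-zero coordinates would give a homogeneous Vandermonde system with a solution consisting of positive weights. Therefore the resultant $r(\alpha)$ of $U_1,\dots,U_N$, which is analytic on $[0,\infty)$, does not vanish at $0$.

When $r(\alpha)\neq0$, Bézout's theorem shows that every fibre of $U=(U_1,\dots,U_N):\C^N\to\C^N$ has $N!$ points, counted with multiplicity. This gives (a). With these multiplicities, put
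\[
\chi_{\alpha,y}(t)=\prod_{x\in U^{-1}(y)}\big(t-U_{N+1}(x)\big),\qquad y\in\C^N .
\]
By Poisson's formula (\citet{clo}, Chapter 3, Theorem 3.4), the product $r(\alpha)^{N+1}\chi_{\alpha,y}(t)$ is, up to a fixed sign, the resultant of the forms $U_k-y_kx_0^k$ $(k\leq N)$ and $tx_0^{N+1}-U_{N+1}$. So the discriminant $\mathfrak d(\alpha,y)$ of $\chi_{\alpha,y}$ is a polynomial in $y$ whose coefficients are meromorphic in $\alpha$, with poles only at zeros of $r$. It is non-zero exactly when the fibre has $N!$ distinct points and $U_{N+1}$ separates them.

\emph{Step 2: there is a $y^0$ with $\mathfrak d(0,y^0)\neq0$.} The map $V=(V_2,\dots,V_N):\C^{N-1}\to\C^{N-1}$ is proper of degree $N!$. Its Jacobian is a non-zero multiple of $\prod_jx_j\prod_{i<j}(x_i-x_j)$. Over a ball of regular values, $V$ has $N!$ holomorphic inverse branches $\xi$, each with distinct non-zero coordinates. Write
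\[
\prod_{j=1}^{N-1}(s-\xi_j)=s^{N-1}-\sum_{k=2}^N\beta_ks^{k-2}.
\]
Then $\xi_j^N=\sum_k\beta_k\xi_j^{k-1}$. Multiplying by $\ell_j\,d\xi_j$ and summing over $j$, we find
\[
\frac{d(V_{N+1}\circ\xi)}{N+1}=\sum_{k=2}^N\frac{\beta_k}k\,dy_k .
\]
Thus the function $V_{N+1}\circ\xi$ determines the $\beta_k$. If two branches $\xi,\xi'$ give the same function, then at each point there is a permutation $\pi$ with $\xi'_{\pi(j)}=\xi_j$. The equality $V(\xi)=V(\xi')$ reads
\[
\sum_j(\ell_j-\ell_{\pi(j)})\,\xi_j^k=0\qquad(2\leq k\leq N).
\]
By Vandermonde, $\ell_{\pi(j)}=\ell_j$ for all $j$, so $\pi$ is the identity and $\xi=\xi'$. The $N!$ holomorphic functions $V_{N+1}\circ\xi$ are therefore distinct, and they take distinct values at some point $y'$ of the ball. We take $y^0=(0,y')$.

\emph{Step 3: conclusion.} Let $Z_N$ consist of the positive zeros of $r$ and of $\mathfrak d(\cdot,y^0)$. By Steps 1 and 2, it has finitely many points in each bounded interval. Let $\alpha\notin Z_N$. Since $U$ is surjective, $x\mapsto\mathfrak d(\alpha,U(x))$ is a non-zero polynomial, so it is non-zero at almost every $x\in\R^N$. For such an $x$, the fibre through $x$ has $N!$ distinct points and $U_{N+1}$ separates them, which proves (c). The non-real points of this fibre come in conjugate pairs and $N!$ is even. The fibre thus contains a second real point, which proves (b).
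\end{proof}

Applying (c) to each component, we see that for $\alpha\notin Z_N$ the $dN$ increments of almost every path in $\R^d$ are determined by $d(N+1)$ coordinates of its discrete fractional signature.

\section{Conclusions}

For every non-integer order, the discrete fractional signature is a complete invariant of time series of a given length up to translation. This includes the value $\alpha=1.15$ selected in the experiments of \citet{cj}. Pauses, changes of speed and retraced segments, which the classical signature ignores, are all recorded.

Two questions are not settled here. Injectivity fails for $\alpha=1$ and $\alpha=2$, but for the integers $\alpha\geq3$ we have only proved uniqueness up to rearrangement of the increments, together with generic uniqueness. We also have no explicit bound for the number $K$ of levels in Proposition \ref{finite}, which must work for all series at once. Theorem \ref{levels} shows that it is at least $N+1$ when $N\geq2$ and $\alpha\notin Z_N$.

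\begin{thebibliography}{99}
\bibitem[Ali et al.(2026)]{aft} Ali, M., Feng, Q., Tindel, S. (2026). The generalized Volterra signature. arXiv:2611.31967.
\bibitem[Améndola et al.(2019)]{afs} Améndola, C., Friz, P., Sturmfels, B. (2019). Varieties of signature tensors. \emph{Forum Math. Sigma} 7, e10.
\bibitem[Bochnak et al.(1998)]{bcr} Bochnak, J., Coste, M., Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem[Chen(1958)]{chen} Chen, K.-T. (1958). Integration of paths: a faithful representation of paths by noncommutative formal power series. \emph{Trans. Amer. Math. Soc.} 89, 395--407.
\bibitem[Corcuera and Jiménez(2025)]{cj} Corcuera, J. M., Jiménez, R. (2025). Fractional signature: a generalisation of the signature inspired by fractional calculus. \emph{Statist. Probab. Lett.}, 110533. arXiv:2407.17446.
\bibitem[Cox et al.(2005)]{clo} Cox, D., Little, J., O'Shea, D. (2005). \emph{Using Algebraic Geometry}, 2nd ed. Springer.
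\bibitem[Diehl et al.(2020)]{det} Diehl, J., Ebrahimi-Fard, K., Tapia, N. (2020). Time-warping invariants of multidimensional time series. \emph{Acta Appl. Math.} 170, 265--290.
\bibitem[Écalle(1981)]{ecalle} Écalle, J. (1981). \emph{Les fonctions résurgentes}, vol. I. Publ. Math. d'Orsay.
\bibitem[Hager et al.(2026)]{hhpt} Hager, P. P., Harang, F. N., Pelizzari, L., Tindel, S. (2026). The Volterra signature. arXiv:2603.04525.
\bibitem[Hambly and Lyons(2010)]{hl} Hambly, B., Lyons, T. (2010). Uniqueness for the signature of a path of bounded variation and the reduced path group. \emph{Ann. of Math.} 171, 109--167.
\bibitem[Harang and Tindel(2021)]{ht} Harang, F. A., Tindel, S. (2021). Volterra equations driven by rough signals. \emph{Stochastic Process. Appl.} 142, 34--78.
\bibitem[Lyons(1998)]{lyons} Lyons, T. (1998). Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana} 14, 215--310.
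\bibitem[Martinet and Ramis(1991)]{mr} Martinet, J., Ramis, J.-P. (1991). Elementary acceleration and multisummability I. \emph{Ann. Inst. H. Poincaré Phys. Théor.} 54, 331--401.
\bibitem[Melánová et al.(2021)]{msw} Melánová, H., Sturmfels, B., Winter, R. (2021). Recovery from power sums. arXiv:2106.13981.
\bibitem[Olver et al.(2010)]{nist} Olver, F. W. J., Lozier, D. W., Boisvert, R. F., Clark, C. W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.
\bibitem[Pólya(1921)]{polya} Pólya, G. (1921). Bemerkung über die Mittag-Lefflerschen Funktionen $E_\alpha(z)$. \emph{Tôhoku Math. J.} 19, 241--248.
\end{thebibliography}

\end{document}
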